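\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Reg}{Reg}

\title{A Dimension-Free Approach to Reinforcement Learning\\ with Conditional Mean Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Conditional mean embeddings can be learnt from independent data at a rate that involves neither a dimension nor the spectrum of the kernel. In reinforcement learning, guarantees depend on a second quantity, such as the information gain or the eluder dimension, which can make them vacuous. We show that with finitely many actions no second quantity is needed. If the conditional expectations of a Markov decision process lie in a learnable class of functions, then one finite measure dominates the laws of all policies, and its mass does not grow with the horizon. For every convex class of functions of the state that contains the constants, this determines the growth of the minimax regret up to logarithms: over $T$ episodes it is $T$ times the regression rate. For an arbitrary bounded kernel the regret is $\tilde O(T^{3/4})$. For every bounded kernel and every fixed $\theta>0$, we also find an $\varepsilon$-optimal policy in polynomial time from $O(\varepsilon^{-4-\theta})$ episodes. The exponents $3/4$ and $4$ are optimal, and all bounds are polynomial in the horizon.
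\end{abstract}

\section{Introduction}
A conditional mean embedding (CME) represents a conditional distribution by a function with values in a reproducing kernel Hilbert space (RKHS) \cite{song}. Park and Muandet \cite{park} defined it as a Bochner conditional expectation and estimated it by regression. In the well-specified case, their rate holds for all bounded kernels and all laws of the conditioning variable. Sharp rates under spectral assumptions followed \cite{li}.

One of the main uses of CMEs is to model the dynamics of a Markov decision process (MDP) \cite{grune}. Here the learner must discover which values of the conditioning variable can be reached, and how. Existing guarantees pay for this with a second measure of complexity. For kernels it is the maximal information gain $\gamma_T$ \cite{yang,chowdhury}, and for general function classes it is the eluder dimension \cite{wsy}. Vakili \cite{vakili} asked whether no-regret learning is possible in kernel MDPs, and at what rate. The natural benchmark is $\sqrt{T\gamma_T}$, which is nearly optimal for kernel bandits \cite{ma}.

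These quantities can be very large when regression is easy. A bounded kernel can have $\gamma_T$ of order $T$, and small neural networks have exponential eluder dimension \cite{dong}. This leaves a basic question: if the conditional expectations of an MDP can be learnt from independent data, can the MDP be controlled at the same rate? We answer it affirmatively for finite action sets.
\begin{enumerate}
\item We show that a class that is learnable to \emph{constant} accuracy forces the laws of all policies to be dominated by one measure of bounded mass (Theorem \ref{Tdom}).
\item We bound the regret for every function class in terms of its metric entropy alone, with a matching lower bound (Theorems \ref{Tregret} and \ref{Tminimax}). Every bounded kernel admits regret $\tilde O(T^{3/4})$.
\item For kernels, we give a polynomial-time algorithm whose sample complexity has an exponent arbitrarily close to that of regression (Theorem \ref{Tpoly}).
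\end{enumerate}
The standard inequalities we use are stated in Appendix \ref{Stools}, and the proofs are collected in Appendix \ref{Sproofs}.

\section{Preliminaries}
Let $\X$ be a measurable space with a countably generated $\sigma$-algebra, let $\A$ be a set of $K\ge2$ actions with uniform distribution $U$, and put $\Z=\X\times\A$. For finite measures, $|\mu|$ is the total mass, $(\mu-\mu')_+$ is the positive part, and $\vee$, $\wedge$ are the lattice operations. The letters $c,c_0,c_1,\dots$ denote positive absolute constants, and $\tilde O$ hides powers of logarithms. As usual, suprema over function classes and the choices made by algorithms are taken to be measurable.

\subsection{Kernels and conditional means}
Let $k$ be a measurable positive definite kernel on $\Z$ with $k(z,z)\le1$ and separable RKHS $\mathcal H$. A finite measure $\sigma$ on $\Z$ has mean embedding $m_\sigma=\int k(z,\cdot)\,\sigma(dz)$, and $\|m_\sigma\|_{\mathcal H}\le|\sigma|$. For a transition probability kernel $P$ from $\Z$ to $\X$, write $Pv(z)=\int v(x)P(dx\mid z)$ and $\sigma P=\int P(\cdot\mid z)\,\sigma(dz)$.

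Given pairs $(z_i,x_i)_{i\le n}$ and a kernel $k_\X$ on $\X$, the CME estimate of \cite{park} is $\sum_iw_i(z)k_\X(x_i,\cdot)$, where
\begin{equation}\label{Eweights}
w(z)=(\mathbf K+n\lambda\mathbf I)^{-1}\mathbf k(z),\qquad \mathbf K_{ij}=k(z_i,z_j),\qquad \mathbf k(z)_i=k(z_i,z).
\end{equation}
The weights do not involve $k_\X$. They therefore give an estimate $\sum_iw_i(z)v(x_i)$ of $Pv(z)$ for every bounded $v$.

\subsection{Markov decision processes}
An episode starts at a fixed state $X_1=x_1$ and has $H$ steps. At step $h$ the learner chooses $A_h\in\A$, and we write $Z_h=(X_h,A_h)$. It then observes a reward $R_h\in[0,1/H]$ and a state $X_{h+1}$, whose joint law depends only on $h$ and $Z_h$. The mean reward $r_h(z)$ and the transition kernel $P_h(\cdot\mid z)$ are unknown. A random initial state is modelled by an unrewarded first step.

For a policy $\pi$, let $d_h^\pi$ be the law of $Z_h$. Thus $d_{h+1}^\pi=(d^\pi_hP_h)\otimes\pi_{h+1}$, and the value of $\pi$ is $V^\pi=\sum_h\int r_h\,dd_h^\pi$. Let $\pi^*$ be an optimal policy, with value $V^*$ and action-value functions $Q_h^*$. We write $\Reg_T$ for the expected sum of $V^*-V^\pi$ over the policies played in the first $T$ episodes.

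\begin{definition}\label{Dclosed}
Let $\F$ be a known class of measurable functions $\Z\to[0,2]$. The MDP is \emph{$\F$-closed} if $r_h+P_hv\in\F$ for every $h$ and every measurable $v:\X\to[0,1]$.
\end{definition}
Up to scaling, this is the assumption of Wang, Salakhutdinov and Yang \cite{wsy}. For $B\ge1$, let $\F_{k,B}$ be the class of $[0,2]$-valued $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le B$. Then $\F_{k,B}$-closed MDPs are the usual kernel MDPs \cite{yang}, which include linear MDPs.

\subsection{Complexity of function classes}
With independent uniform signs $\epsilon_i$, put
\[\mathfrak R_n(\F)=\sup_{z_1,\dots,z_n}\E\sup_{f\in\F}\sum_{i=1}^n\epsilon_if(z_i).\]
Let $\ent_\F(\eta)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the least size of an $\eta$-net of $\F$ in $L^2(Q)$. Nets are taken inside the class.

The fat-shattering dimension $\fat_\eta(\G)$ of a class $\G$ is the supremum of the integers $d$ with the following property. There are points $x^1,\dots,x^d$ and levels $y_1,\dots,y_d$ such that, for each $\xi\in\{\pm1\}^d$, some $g\in\G$ has $\xi_i(g(x^i)-y_i)\ge\eta$ for all $i$. All three quantities come from the theory of learning with independent data.

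\section{A dominating measure}\label{Sdom}
Exploration is hard when many policies lead to nearly disjoint sets of states. The indicators of unions of these sets then have conditional expectations that correlate with random signs. The next lemma quantifies this, and both of our algorithms rely on it.

\begin{lemma}\label{Lmass}
In an $\F$-closed MDP, for any $h$ and any finite measures $\sigma_1,\dots,\sigma_n$ on $\Z$,
\[\Big|\bigvee_{i=1}^n\sigma_iP_h\Big|\le2\,\E\sup_{f\in\F}\sum_{i=1}^n\epsilon_i\int f\,d\sigma_i.\]
For $\F=\F_{k,B}$, the right-hand side is at most $2B(\sum_i|\sigma_i|^2)^{1/2}$.
\end{lemma}

Suppose that a measure of mass $n$ dominates the laws of all policies at one step. Choosing an action can multiply the required mass by $K$, which suggests growth like $K^h$. However, a sampling argument and Lemma \ref{Lmass} show that the transition first reduces the mass to at most $4\mathfrak R_n(\F)$. The two effects balance at
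\[C_\F=\min\{n\ge K:\ \mathfrak R_n(\F)\le n/(4K)\}.\]

\begin{theorem}\label{Tdom}
Suppose that $C_\F<\infty$. In every $\F$-closed MDP there are measures $\nu_1,\dots,\nu_H$ on $\Z$ with $|\nu_h|\le C_\F$ such that $d_h^\pi\le\nu_h$ for all $\pi$ and $h$. Moreover, for every class $\F$ and every kernel $k$,
\[C_\F\le K+128K^2\ent_\F\Big(\frac1{8K}\Big),\qquad C_{\F_{k,B}}\le\lceil16K^2B^2\rceil.\]
\end{theorem}
The domination is exact. The mass depends neither on the horizon nor on the accuracy to which we later wish to solve the MDP.

\subsection{Comparison with existing conditions}
The least mass of a dominating measure is the \emph{coverability} of Xie et al.\ \cite{xie}, who showed that a bound on it, together with Bellman completeness, permits exploration. Such a bound is immediate if the transitions have bounded densities with respect to a finite measure, and it is known for low-rank and $\ell_1$-bounded linear MDPs (see \cite{gmr}). Long, Han and E \cite{long} obtained dimension-free rates for kernels and two-layer networks, assuming a simulator and a given sampling distribution that covers all policies. Theorem \ref{Tdom} assumes no density, rank or sampling distribution. It shows that the closure and entropy assumptions of \cite{wsy} already imply coverability when $K$ is finite.

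Neither hypothesis can simply be dropped. A bandit with one good arm among $K$ fits in a ball of constant radius for the kernel $\frac12(1+\mathbf 1\{z=z'\})$, so a dependence on $K$ is necessary. If closure is required only for Bellman backups of members of $\F$, a binary tree with one rewarded leaf needs exponentially many episodes \cite{kal}.

\section{Regret bounds}\label{Sregret}
For $f\in\F$, put $V_f(x)=\min\{1,\max_af(x,a)\}$ and $\mathcal T_hf=r_h+P_hV_f\in\F$. Our algorithm is optimistic in the manner of GOLF \cite{golf}. We want it to depend only on $\ent_\F$, although the measures $\nu_h$ are unknown. It therefore replays past policies in dyadic blocks, as in the logarithmic method of \cite{bs}, so that every test uses independent data. Each test builds a net on one sample and fits on another, as in \cite{rst}.

Fix $\eta>0$ and put $b=c_1(\ent_\F(\eta)+T\eta^2+\log(2HT))$, with $c_1$ sufficiently large. In round $s=1,2,\dots$, do the following, stopping when $T$ episodes have been played.
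\begin{enumerate}
\item Among the $(f_1,\dots,f_H)\in\F^H$ that pass all tests built so far, choose one that maximises $V_{f_1}(x_1)$ to within $1/T$. If none passes, choose any. Let $\pi_s$ be its greedy policy.
\item For each $n\in\{1,2,4,\dots\}$ dividing $s$, form the block $I=\{s-n+1,\dots,s\}$. Play $2n$ new episodes, each with a policy drawn independently and uniformly from $(\pi_t)_{t\in I}$, and build a test as follows.
\begin{enumerate}
\item Pair the states at step $h$ of the first $n$ episodes with independent uniform actions. Let $\mathcal N_h$ be a smallest $\sqrt{b/n}$-net of $\F$ in the resulting empirical $L^2$ norm, and let $[f]_h$ be a nearest point to $f$ in it. Set $\mathcal N_{H+1}=\{0\}$ and $f_{H+1}=0$.
\item Let $L_h(g,g')$ be the sum of $(g(Z_h)-R_h-V_{g'}(X_{h+1}))^2$ over the other $n$ episodes. The tuple $(f_h)$ passes if, for all $h$,
\[L_h([f_h]_h,[f_{h+1}]_{h+1})-\min_{g\in\mathcal N_h}L_h(g,[f_{h+1}]_{h+1})\le56Kb.\]
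\end{enumerate}
\end{enumerate}

\begin{theorem}\label{Tregret}
For every class $\F$, every $\eta>0$ and every $\F$-closed MDP, this algorithm satisfies
\[\Reg_T\le cH\log^2(2T)\sqrt{KC_\F\,T\big(\ent_\F(\eta)+T\eta^2+\log(2HT)\big)}.\]
\end{theorem}

\subsection{Minimax rates and learnability}
Let $\G$ be a class of functions $\X\to[0,2]$, and let $\G^\A$ consist of the $f$ with $f(\cdot,a)\in\G$ for every $a$. Define
\[\varepsilon_T(\G)=\sup\{\eta>0:\ \fat_\eta(\G)\ge4T\eta^2\}.\]
This is the usual balance between complexity and sample size that governs regression from $T$ independent observations under the worst design (see \cite{rst}). Let $\Reg_T^*$ be the minimax regret over $\G^\A$-closed MDPs.

\begin{theorem}\label{Tminimax}
Let $H\ge2$, and let $\G$ be convex and contain the constants in $[0,2]$. Then
\[\frac1{16}\,T\varepsilon_T(\G)\ \le\ \Reg_T^*\ \le\ cHK\sqrt{C_{\G^\A}}\,\log^{5/2}(2HT)\;T\varepsilon_T(\G).\]
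Any policy computed from $T$ episodes has worst-case expected suboptimality at least $\varepsilon_T(\G)/16$. Finally, $\Reg^*_T=o(T)$ if and only if $\fat_\eta(\G)<\infty$ for every $\eta>0$.
\end{theorem}
The last condition is the classical criterion for learnability from independent data \cite{alon}. For contextual bandits, regression rates were known to determine the regret \cite{fr,sx}. Theorem \ref{Tminimax} extends this principle to every horizon.

\begin{corollary}\label{Cexamples}
\begin{enumerate}
\item[(i)] For every kernel with $k(z,z)\le1$, the regret in $\F_{k,B}$-closed MDPs can be made $\tilde O(H(KB)^{3/2}T^{3/4})$. For some kernel, with $K=2$, $B=5$ and any $H\ge2$, the minimax regret is at least $cT^{3/4}$, and expected suboptimality $\varepsilon$ requires $\Omega(\varepsilon^{-4})$ episodes.
\item[(ii)] The same upper bound holds for the $[0,2]$-valued networks $\sum_i\beta_i\max\{\langle w_i,\psi(z)\rangle,0\}$ with $\sum_i|\beta_i|\|w_i\|\le B$, where $\psi$ maps $\Z$ into the unit ball of any Hilbert space.
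\item[(iii)] If $\F$ has pseudo-dimension $d$, the regret can be made $\tilde O(HK^{3/2}d\sqrt T)$.
\item[(iv)] Let $\G$ consist of the $[0,2]$-valued functions in a sufficiently large ball of the Sobolev space $W^{s,2}([0,1]^D)$, with $s>D/2$. For fixed $K$ and $H\ge2$, the minimax regret has order $T^{\frac12+\frac D{4s+2D}}$ up to logarithms.
\end{enumerate}
\end{corollary}
The $T^{3/4}$ lower bound goes back to Abe and Long \cite{abe}; the new part of (i) is the upper bound. The space in (iv) is the RKHS of a Mat\'ern kernel, for which $\sqrt{T\gamma_T}$ has the larger exponent $\frac12+\frac D{4s}$. Thus the information gain does not give the right rate when $K$ is fixed. This is consistent with \cite{ma}, where every point of the domain is an action. Minimax regret for Sobolev kernels is the subject of recent work by Hu and Simchi-Levi \cite{hu}; we include (iv) only to illustrate the general theorem.

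\section{Exploration in polynomial time}\label{Spoly}
The optimisation in Section \ref{Sregret} is not known to be tractable. In general, exploration can be computationally harder than regression \cite{gmr2}. For kernels, we now show that regression and linear algebra suffice. Kernel evaluations and arithmetic operations have unit cost.

\begin{definition}\label{Dregression}
A regression method has \emph{exponent} $q\ge2$ and \emph{constant} $a_0\ge1$ if the following holds whenever $Y\in[0,1]$ and $f=\E[Y\mid Z=\cdot]$ satisfies $\|f\|_{\mathcal H}\le2B$. For all $\kappa,\delta\in(0,1)$, from $a_0\kappa^{-q}\operatorname{polylog}(e/\delta)$ independent copies of $(Z,Y)$ it returns $\hat f$ such that $\|\hat f-f\|_{L^2(P_Z)}\le\kappa$ with probability at least $1-\delta$. Computing and evaluating $\hat f$ take polynomial time.
\end{definition}

\begin{lemma}\label{Lridge}
For every kernel with $k(z,z)\le1$, regression with the weights \eqref{Eweights} has exponent $4$ and constant $cB^4$.
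\end{lemma}

\begin{theorem}\label{Tpoly}
Take a regression method with exponent $q$ and constant $a_0$, an integer $\ell\ge1$, and $\varepsilon,\delta\in(0,1)$. In every $\F_{k,B}$-closed MDP, the algorithm of Section \ref{SSgoals} returns a policy $\pi$ with $V^\pi\ge V^*-\varepsilon$, with probability at least $1-\delta$. It uses
\[\tilde O\Big(a_0\,(2BHK)^{cq\ell}\,\varepsilon^{-q(1+16/\ell)}\Big)\]
episodes, and its running time is polynomial in this quantity.
\end{theorem}
With Lemma \ref{Lridge}, for each fixed $\theta>0$ we obtain $\operatorname{poly}(B,H,K,\log\frac e\delta)\,\varepsilon^{-4-\theta}$ episodes for every bounded kernel. By Corollary \ref{Cexamples}(i), the exponent $4$ cannot be lowered. A kernel with a faster regression rate passes that rate on to Theorem \ref{Tpoly}.

\subsection{Few policies are new}
Let $\pi^{(\tau)}$ follow $\pi$ before step $\tau$ and act uniformly from step $\tau$ on. For a nonempty finite list $\mathcal L$ of policies, put
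\[\mu_h=\sum_{\pi\in\mathcal L}\sum_{\tau=1}^hd_h^{\pi^{(\tau)}},\qquad\bar\mu_h=\mu_h/|\mu_h|.\]
One episode yields one draw from $\bar\mu_h$. By construction,
\begin{equation}\label{Emu}
\mu_1\ge\delta_{x_1}\otimes U,\qquad\mu_{h+1}=\Big(\mu_hP_h+\sum_{\pi\in\mathcal L}d_h^\pi P_h\Big)\otimes U.
\end{equation}

\begin{lemma}\label{Lcount}
In an $\F_{k,B}$-closed MDP, let $\pi_1,\dots,\pi_N$ be policies. For each $t$, let $\mu_h^t$ come from a nonempty list that contains $\pi_1,\dots,\pi_{t-1}$. For all $h$, all $\alpha\in(0,1)$ and all integers $j\ge0$,
\[\#\big\{t:\ |(d_h^{\pi_t}-K^{j+1}\mu_h^t)_+|>\alpha^j\big\}\le4jB^2/\alpha^2.\]
\end{lemma}
The threshold decreases geometrically in $j$, while the count grows linearly. This keeps the number of rounds below any given power of $1/\varepsilon$.

\subsection{Observed points as goals}\label{SSgoals}
The usual exploration bonus is the posterior variance of a Gaussian process. Without spectral decay, it can stay of order one almost everywhere. We instead pick an observed point as a goal, and reward the squared posterior \emph{covariance} with it. This reward is small on average over what has been explored, whatever the spectrum. Sampled observations serve as goals for block MDPs in \cite{rf}. The truncation of the optimal policy's law in our proof follows \cite{gmr,rf}.

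The parameters are
\begin{gather*}
\alpha=\frac{\varepsilon^{1/\ell}}{4BH},\qquad\omega=\alpha^{\ell+8},\qquad N=\Big\lfloor\frac{4H(\ell+8)B^2}{\alpha^2}\Big\rfloor+1,\qquad M=3NH^2\ell,\\
\Lambda=K^{\ell+9},\qquad\Lambda_j=(2K)^j\alpha^{-5}\Lambda,\qquad\lambda_j=\frac{\alpha^{j+2}}{\Lambda_0},\qquad\kappa=\frac\omega{M\Lambda_\ell}.
\end{gather*}
Let $n_0=\lceil8\kappa^{-2}\log(12NH\ell/\delta)\rceil$. Let $n_1$ be the sample size in Definition \ref{Dregression} for accuracy $\kappa$ and failure probability $\delta/(4NH^2\ell n_0)$. The list initially contains the uniform policy. Repeat the following for $N$ rounds.
\begin{enumerate}
\item For each $h$, draw three samples from $\bar\mu_h$, using a separate episode for every point. The first, $z_1,\dots,z_{n_0}$, defines $\hat\Sigma_h=\frac{|\mu_h|}{n_0}\sum_ik(z_i,\cdot)\otimes k(z_i,\cdot)$. The second consists of $n_0$ \emph{goals}. The third consists of $n_1$ transitions $(Z_h,R_h,X_{h+1})$, used for all regressions at step $h$ in this round.
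\item For each $h$ and each $j\in\{1,\dots,\ell\}$, put
\[k_{h,j}(u,z)=\lambda_j\big\langle k(u,\cdot),(\hat\Sigma_h+\lambda_j)^{-1}k(z,\cdot)\big\rangle_{\mathcal H}\in[-1,1].\]
For each goal $u$ at step $h$, set $f_h=k_{h,j}(u,\cdot)^2$. For $i=h-1,\dots,1$, obtain $f_i$ by regressing $\max_af_{i+1}(X_{i+1},a)$ on $Z_i$ and clipping to $[0,1]$. The \emph{score} of $u$ is $\max_af_1(x_1,a)$. For each pair $(h,j)$, keep the greedy policy of a goal with the highest score, acting uniformly after step $h$.
\item Set $f_{H+1}=0$. For $i=H,\dots,1$, obtain $f_i$ by regressing $R_i+\max_af_{i+1}(X_{i+1},a)$ on $Z_i$ and clipping to $[0,(H-i+1)/H]$. The greedy policy is this round's \emph{candidate}. Estimate its value from $n_0$ new episodes.
\item Append these $H\ell+1$ policies to the list.
\end{enumerate}
Return the candidate with the highest estimated value. Every step is a finite computation, since
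\[k_{h,j}(u,z)=k(u,z)-\mathbf k(u)^\top\big(\mathbf K+n_0\lambda_j|\mu_h|^{-1}\mathbf I\big)^{-1}\mathbf k(z).\]

\section{Conclusion}
With finitely many actions, an MDP whose conditional expectations lie in a learnable class can be controlled at the regression rate of that class. No bound on a dimension, an information gain or an eluder dimension is needed, and for kernels a near-optimal policy can be found in polynomial time. Three questions remain. We have not optimised the dependence on $H$, $K$ and $B$. Our polynomial-time algorithm has a nearly optimal exponent for sample complexity, but we do not obtain the optimal regret in polynomial time. Finally, our initial states are fixed or random, whereas \cite{vakili} also allows them to be chosen arbitrarily.

\appendix
\section{Auxiliary Inequalities}\label{Stools}
We use four published results.
\begin{itemize}
\item[(A1)] \cite[Theorem 11.2]{gkkw}. Let $\mathcal D$ be a class of functions bounded by $2$ in absolute value, and let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. With probability at least $1-3\exp(\ent_{\mathcal D}(t/c_0)-nt^2/c_0)$, all $g\in\mathcal D$ satisfy $\|g\|_{L^2(Q)}\le2\|g\|_{L^2(Q_n)}+t$. The result is stated there on $\mathbb R^d$, but its symmetrisation proof uses no property of the domain.
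\item[(A2)] \cite[Theorem 1]{mv}. For a $[0,2]$-valued class and $0<\eta<1$, we have $\ent_\G(\eta)\le c\fat_{c_2\eta}(\G)\log(2/\eta)$.
\item[(A3)] Sudakov's inequality \cite[Theorem 3.18]{lt}. Let $g_i$ be independent standard Gaussians. If $\E\sup_{f\in\F}\sum_i\sqrt{p_i}\,g_if(z_i)\le W$ for all probability measures $\sum_ip_i\delta_{z_i}$ of finite support, then $\ent_\F(\eta)\le cW^2/\eta^2$.
\item[(A4)] \cite[Theorem 3.5]{pinelis}. The mean of $n$ independent centred vectors of norm at most $2$ in a separable Hilbert space has norm at most $t$ with probability at least $1-2e^{-nt^2/8}$.
\end{itemize}
The next two lemmas are also known, as the correlation gap inequality and as a form of the potential argument of \cite{xie}. We include their short proofs.

\begin{lemma}\label{Lgap}
Let $d$ and $Q$ be probability measures with $d\le nQ$, and let $Z^1,\dots,Z^n$ be independent with law $Q$. Then $\int g\,dd\le2\,\E\max_ig(Z^i)$ for every measurable $g\ge0$.
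\end{lemma}
\begin{proof}
Put $p=d\{g>t\}\le1$. The probability that $\max_ig(Z^i)>t$ is at least $1-(1-p/n)^n\ge1-e^{-p}\ge p/2$. Integrate over $t\ge0$.
\end{proof}

\begin{lemma}\label{Lpotential}
Let $d_1,\dots,d_T\le\nu$ be probability measures. Suppose that $|e_s|\le2$ and $\sum_{t<s}\int e_s^2\,dd_t\le\beta$ for every $s$. Then
\[\sum_{s=1}^T\int|e_s|\,dd_s\le\sqrt{2|\nu|\,T(\beta+4)\log(1+T)}.\]
\end{lemma}
\begin{proof}
Let $p_s\in[0,1]$ be the density of $d_s$ with respect to $\nu$, and put $D_s=\sum_{t\le s}p_t$, with $0/0=0$. Since $p_s(1+D_s)\le2D_s$,
\[\frac{p_s^2}{D_s}\le\frac{2p_s}{1+D_s}\le2\log\frac{1+D_s}{1+D_{s-1}}.\]
Hence $\sum_s\int p_s^2/D_s\,d\nu\le2|\nu|\log(1+T)$. Also $\sum_s\int e_s^2D_s\,d\nu\le T(\beta+4)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs}\label{Sproofs}

\begin{proof}[\textbf{Proof of Lemma \ref{Lmass}}]
Take densities of the measures $\sigma_iP_h$ with respect to their sum, and let $E_i$ be the set where $i$ is the first index with the largest density. These sets partition $\X$, and $|\bigvee_i\sigma_iP_h|=\sum_i(\sigma_iP_h)(E_i)$. For each sign vector $\epsilon$, the function
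\[f_\epsilon=r_h+P_h\Big(\sum_{j:\,\epsilon_j=1}\mathbf 1_{E_j}\Big)\]
lies in $\F$. Since $\E\epsilon_i=0$ and $\E[\epsilon_i\mathbf 1\{\epsilon_j=1\}]=\frac12\mathbf 1\{i=j\}$,
\[\E\sum_i\epsilon_i\int f_\epsilon\,d\sigma_i=\frac12\sum_i(\sigma_iP_h)(E_i).\]
This proves the first claim. For $\F_{k,B}$, the expected supremum is at most $B\,\E\|\sum_i\epsilon_im_{\sigma_i}\|_{\mathcal H}\le B(\sum_i|\sigma_i|^2)^{1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Tdom}}]
Put $n=C_\F$ and $\nu_1=K\delta_{x_1}\otimes U$, which has mass $K\le n$. Suppose that $\nu_h$ has been constructed. Let $Z^1,\dots,Z^n$ be independent with law $Q=\nu_h/|\nu_h|$, and define
\[m(E)=\E\Big[\Big(\bigvee_{i=1}^nP_h(\cdot\mid Z^i)\Big)(E)\Big].\]
The integrand is measurable: it is the supremum of $\sum_iP_h(E\cap E_i\mid Z^i)$ over partitions $(E_i)_{i\le n}$ from a countable generating algebra. By monotone convergence, $m$ is a measure. Lemma \ref{Lmass}, applied to point masses, gives $|m|\le2\mathfrak R_n(\F)$.

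Every policy satisfies $d_h^\pi\le\nu_h\le nQ$. So by Lemma \ref{Lgap}, for every measurable $E$,
\[(d_h^\pi P_h)(E)\le2\,\E\max_iP_h(E\mid Z^i)\le2m(E).\]
Therefore $\nu_{h+1}=2K\,m\otimes U$ dominates every $d^\pi_{h+1}$. Its mass is at most $4K\mathfrak R_n(\F)\le n$, which completes the induction.

For any $n$, approximate $\F$ by an $\eta$-net in the empirical norm, and apply the maximal inequality for finitely many Rademacher sums. This gives $\mathfrak R_n(\F)\le n\eta+\sqrt{2n\ent_\F(\eta)}$. With $\eta=1/(8K)$, the right-hand side is at most $n/(4K)$ once $n\ge128K^2\ent_\F(\eta)$. The bound for kernels follows from $\mathfrak R_n(\F_{k,B})\le B\sqrt n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Tregret}}]
We may assume that the bound is finite. Let the algorithm run for $T$ full rounds, which can only increase its regret. There are then at most $2T$ blocks, each of size at most $T$. Put $L=1+\log_2T$.

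\emph{Step 1: two events for each block.} Fix a block $I$ of size $n$, and condition on everything before its episodes. These episodes are then independent and identically distributed. Write $\|\cdot\|_h$ for the norm of $L^2(\frac1n\sum_{t\in I}d_h^{\pi_t})$, and put $\gamma=3\sqrt{Kb/n}$.

Apply (A1) to $\F-\F$ with $t=\sqrt{b/n}$. For large $c_1$ we have $t\ge2c_0\eta$, so $\ent_{\F-\F}(t/c_0)\le2\ent_\F(\eta)$. Outside an event of probability $3\exp(2\ent_\F(\eta)-b/c_0)$, every $f\in\F$ is therefore within $3t$ of $[f]_h$ in $L^2(\operatorname{law}(X_h)\otimes U)$. It follows that $\E\max_a(f-[f]_h)^2(X_h,a)\le\gamma^2$. If this holds at every step, then Jensen's inequality gives
\begin{equation}\label{Enet}
\|f-[f]_h\|_h\le\gamma,\qquad\|\mathcal T_hf'-\mathcal T_h[f']_{h+1}\|_h\le\gamma
\end{equation}
for all $f,f'\in\F$, where $f'=0$ if $h=H$.

Next condition on the nets, and fix $g\in\mathcal N_h$ and $g'\in\mathcal N_{h+1}$. Put $Y=R_h+V_{g'}(X_{h+1})$ and $W=(g(Z_h)-Y)^2-(\mathcal T_hg'(Z_h)-Y)^2$. Then $|W|\le4$, $\E W=\|g-\mathcal T_hg'\|_h^2$ and $\E W^2\le16\,\E W$. By Bernstein's inequality and a union bound, outside an event of probability $2\exp(2\ent_\F(\eta)-b/22)$ all such pairs satisfy
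\begin{equation}\label{Ebern}
\tfrac n2\|g-\mathcal T_hg'\|_h^2-b\ \le\ L_h(g,g')-L_h(\mathcal T_hg',g')\ \le\ \tfrac{3n}2\|g-\mathcal T_hg'\|_h^2+b.
\end{equation}
For large $c_1$, with probability at least $1-1/T$ both \eqref{Enet} and \eqref{Ebern} hold for all blocks and steps. We work on this event.

\emph{Step 2: what a test certifies.} Since $Q_h^*=\mathcal T_hQ_{h+1}^*\in\F$, \eqref{Enet} gives $\|[Q_h^*]_h-\mathcal T_h[Q^*_{h+1}]_{h+1}\|_h\le2\gamma$. By \eqref{Ebern}, the test statistic of $Q^*$ is at most $6n\gamma^2+2b\le56Kb$. So $Q^*$ passes.

Conversely, suppose that $(f_h)$ passes, and put $g=[f_h]_h$ and $g'=[f_{h+1}]_{h+1}$. Closure gives $\mathcal T_hg'\in\F$, so $\mathcal N_h$ contains a point within $\gamma$ of $\mathcal T_hg'$. Comparing $g$ with this point and using \eqref{Ebern} twice,
\[\tfrac n2\|g-\mathcal T_hg'\|_h^2\le56Kb+\tfrac32n\gamma^2+2b\le72Kb.\]
By \eqref{Enet}, $\|f_h-\mathcal T_hf_{h+1}\|_h\le18\sqrt{Kb/n}$. Equivalently,
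\begin{equation}\label{Eblock}
\sum_{t\in I}\int(f_h-\mathcal T_hf_{h+1})^2\,dd_h^{\pi_t}\le324Kb.
\end{equation}

\emph{Step 3: summation.} Let $(f_h^s)$ be the choice in round $s$, and put $e_{s,h}=f_h^s-\mathcal T_hf_{h+1}^s$. Since $Q^*$ passes every test, $V^*\le V_{f_1^s}(x_1)+1/T$. Under the greedy policy $\pi_s$ we have $V_{f_h^s}(X_h)\le f_h^s(Z_h)$. Telescoping gives
\[V^*-V^{\pi_s}\le\frac1T+\sum_h\int e_{s,h}\,dd_h^{\pi_s}.\]
The set $\{1,\dots,s-1\}$ is a disjoint union of at most $L$ blocks whose tests have been built. So \eqref{Eblock} gives $\sum_{t<s}\int e_{s,h}^2\,dd_h^{\pi_t}\le324KbL$. Theorem \ref{Tdom} and Lemma \ref{Lpotential} now yield
\[\sum_{s\le T}(V^*-V^{\pi_s})\le1+H\sqrt{2C_\F T(324KbL+4)\log(1+T)}.\]
The exceptional event adds at most $1$ to the expectation of this sum. Finally, the episodes of a block $I$ have conditional expected regret $2\sum_{t\in I}(V^*-V^{\pi_t})$, and each round lies in at most $L$ blocks. Multiplying by $2L$ proves the theorem.
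\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Tminimax}}]
Write $\varepsilon_T=\varepsilon_T(\G)$.

\emph{Upper bound.} The constants shatter one point, so $\varepsilon_T\ge1/(2\sqrt T)$. By definition, $\fat_{2\varepsilon_T}(\G)<16T\varepsilon_T^2$. Take $\eta=2\varepsilon_T/c_2$. If $\eta\ge1$, the trivial bound $\Reg_T\le T$ suffices. Otherwise, covering each action separately and using (A2),
\[\ent_{\G^\A}(\eta)\le K\ent_\G(\eta)\le cKT\varepsilon_T^2\log(2T).\]
Substitute this into Theorem \ref{Tregret}.

\emph{Lower bound.} We use Assouad's method. Take $\eta$ with $\fat_\eta(\G)\ge4T\eta^2$, and shattered points $x^1,\dots,x^d$ with levels $y_i$ and $d\ge4T\eta^2$. The convex hull of the $2^d$ vectors $(g(x^i)-y_i)_i$ that witness the shattering has support function at least $\eta\|\cdot\|_1$. It therefore contains $[-\eta,\eta]^d$. So for each $\xi\in\{\pm1\}^d$ there is $g_\xi\in\G$ with $g_\xi(x^i)=y_i+\eta\xi_i$ for all $i$.

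Draw independent uniform sign vectors $\xi^2,\dots,\xi^H$. Let every transition be uniform on $\{x^1,\dots,x^d\}$, and let $R_1=0$. For $h\ge2$, let $HR_h$ be Bernoulli and independent of the next state. Its mean is $(1+g_{\xi^h}(x))/4$ for the first action and $(1+g_{-\xi^h}(x))/4$ for the others. For $h\ge2$, each action section of $r_h+P_hv$ is a convex combination of some $g_\xi$, with weight $1/(4H)$, and a constant in $[0,2]$. For $h=1$ it is constant. The MDP is thus $\G^\A$-closed.

Flipping $\xi_i^h$ changes the law of the observations only on visits to $x^i$ at step $h$. In $T$ episodes there are $T/d$ such visits in expectation. The Bernoulli means lie in $[1/4,3/4]$ and change by $\eta/2$, so each visit contributes at most $4\eta^2/3$ to the Kullback--Leibler divergence. The total is at most $1/3$, and by Pinsker's inequality the total variation distance is below $1/2$.

Hence any policy computed from at most $T$ episodes takes a wrong action at $(h,x^i)$ with probability at least $1/4$, on average over the signs. A wrong action costs $\eta/(2H)$. The expected suboptimality is thus at least $(H-1)\eta/(8H)\ge\eta/16$. This applies in particular to each of the $T$ policies played. Take the supremum over $\eta$.

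\emph{Learnability.} If $\fat_\eta(\G)=\infty$ for some $\eta$, then $\varepsilon_T\ge\eta$ for all $T$, and the regret is linear. Otherwise (A2) and Theorem \ref{Tdom} give $C_{\G^\A}<\infty$, and $\ent_{\G^\A}$ is finite at every scale. The logarithms in Theorem \ref{Tregret} could still offset a very slow rate, so we use a simpler schedule to show that the regret is $o(T)$.

Fix an integer $S$. Run $S$ rounds as in Section \ref{Sregret}, but after round $s$ build a single test, from $2n$ episodes of $\pi_s$ alone. Use $b=n/K$ in the tests, and maximise to within $1/S$. The radius $\sqrt{b/n}$ is now fixed. So the failure probability in Step 1 above tends to zero as $n\to\infty$, and we choose $n$ to make it at most $1/S$ in total. The same is true with the smaller value $b=n/(KS)$, which we now adopt. By Step 2, $Q^*$ passes every test, and $\int e_{s,h}^2\,dd_h^{\pi_t}\le324Kb/n=324/S$ for all $t<s$. Lemma \ref{Lpotential} with $\beta=324$ shows that the average of $V^*-V^{\pi_s}$ over $s\le S$ has expectation at most
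\[2/S+H\sqrt{656\,C_{\G^\A}\log(1+S)/S}.\]
After these $2nS$ episodes, play a uniformly chosen $\pi_s$ in every episode. The last display then bounds $\limsup_T\Reg_T^*/T$, and it tends to zero as $S\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{Cexamples}}]
(i) The reproducing property gives $W=B$ in (A3), so $\ent_{\F_{k,B}}(\eta)\le cB^2/\eta^2$. Apply Theorems \ref{Tdom} and \ref{Tregret} with $\eta^2=B/\sqrt T$.

For the lower bound, let $\X=\mathbb N$ and $k_0(x,x')=\frac12(1+\mathbf 1\{x=x'\})$. Let $\G$ consist of the $[0,2]$-valued functions of norm at most $3$ for $k_0$. The function $\beta_0+\sum_i\beta_i\mathbf 1_{\{i\}}$ has squared norm at most $2\beta_0^2+2\sum_i\beta_i^2$. Thus $\G$ contains the constants in $[0,2]$, and $\fat_\eta(\G)\ge\eta^{-2}$ for $\eta\le1$. It follows that $\varepsilon_T(\G)\ge(4T)^{-1/4}$. For $K=2$ and $k=k_0(x,x')\mathbf 1\{a=a'\}$, we have $\G^\A\subseteq\F_{k,5}$. Apply Theorem \ref{Tminimax}.

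(ii) The Rademacher and Gaussian contraction principles \cite{lt} give $\mathfrak R_n\le2B\sqrt n$, and $W=2B$ in (A3). Continue as in (i).

(iii) By (A2), $\ent_\F(\eta)\le cd\log(2/\eta)$, so $C_\F\le cK^2d\log K$. Take $\eta=1/(2\sqrt T)$.

(iv) The supremum-norm entropy of the ball is $O(\eta^{-D/s})$ \cite{birman}, which bounds $\fat_\eta(\G)$ above. Signed sums of disjoint bumps of height $\eta$ and width of order $\eta^{1/s}$, added to the constant $1$, give a lower bound of the same order. So $\varepsilon_T(\G)$ has order $T^{-s/(2s+D)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{Lridge}}]
This is a standard calculation. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical uncentred covariance operators, and put $\zeta=\frac1n\sum_i(y_i-f(z_i))k(z_i,\cdot)$. Take $\lambda=\kappa^2/(9B^2)$ and $n\ge8\lambda^{-2}\log(4/\delta)$. By (A4), with probability at least $1-\delta$ both $\|\hat\Sigma-\Sigma\|\le\lambda$ and $\|\zeta\|_{\mathcal H}\le\lambda$. Since $\hat f-f=(\hat\Sigma+\lambda)^{-1}(\zeta-\lambda f)$,
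\[\|\hat f-f\|_{L^2(P_Z)}^2\le\langle\hat f-f,(\hat\Sigma+\lambda)(\hat f-f)\rangle_{\mathcal H}\le\frac{\|\zeta-\lambda f\|_{\mathcal H}^2}\lambda\le\lambda(1+2B)^2\le\kappa^2.\qedhere\]
\end{proof}

The remaining proofs use the following fact. For finite measures $p,m$ on $\X$ and any decision rule $\pi$, we have $p\otimes\pi\le Km\otimes U+(p-m)_+\otimes\pi$. Hence
\begin{equation}\label{Eaction}
|(p\otimes\pi-Km\otimes U)_+|\le|(p-m)_+|.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{Lcount}}]
Call the set in the statement $S_{h,j}$. It is empty if $j=0$ or $h=1$. By induction, it suffices to show that $S=S_{h+1,j}\setminus S_{h,j-1}$ has at most $4B^2/\alpha^2$ elements.

For $t\in S$, put $\sigma_t=(d_h^{\pi_t}-K^j\mu_h^t)_+$. Then $|\sigma_t|\le\alpha^{j-1}$ and $\sigma_t\le d_h^{\pi_t}\le K^j\mu_h^t+\sigma_t$. By \eqref{Emu} and \eqref{Eaction},
\[\alpha^j<\Big|\Big(d_h^{\pi_t}P_h-K^j\mu_h^tP_h-\bigvee_{s<t}d_h^{\pi_s}P_h\Big)_+\Big|\le\Big|\Big(\sigma_tP_h-\bigvee_{s\in S,\,s<t}\sigma_sP_h\Big)_+\Big|.\]
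Summed over $t\in S$, the right-hand side telescopes to $|\bigvee_{t\in S}\sigma_tP_h|$. By Lemma \ref{Lmass}, $\alpha^j\,\#S\le2B\alpha^{j-1}\sqrt{\#S}$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Tpoly}}]
The list never has more than $3NH\ell$ entries, so $|\mu_h|\le M$. In each round, define truncated laws of $\pi^*$ by
\[\tilde\rho_1=d_1^{\pi^*},\qquad\rho_h=\tilde\rho_h\wedge\Lambda_\ell\mu_h,\qquad\tilde\rho_{h+1}=(\rho_hP_h)\otimes\pi^*_{h+1}.\]
These are fixed once the list at the start of the round is given, and $\rho_h\le\tilde\rho_h\le d_h^{\pi^*}$. Put
\[\Sigma_h=\int k(z,\cdot)\otimes k(z,\cdot)\,\mu_h(dz),\qquad J_{h,j}(u)=\int k_{h,j}(u,z)^2\rho_h(dz)\in[0,1].\]
Let $J^*_{h,j}$ be the largest value of $J_{h,j}$ among the goals at step $h$.

\emph{Step 1: the sampling events.} With probability at least $1-\delta$, the following hold in all rounds and for all $h$ and $j$.
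\begin{enumerate}
\item[(a)] $\|\hat\Sigma_h-\Sigma_h\|\le M\kappa\le\lambda_j$.
\item[(b)] $\bar\mu_h\{J_{h,j}>J_{h,j}^*\}\le\kappa^2$.
\item[(c)] The value of the candidate is estimated to within $\kappa$.
\item[(d)] Every regression at step $h$ has error at most $\kappa$ in $L^2(\bar\mu_h)$.
\end{enumerate}
Indeed, each instance of (a) or (c) fails with probability at most $2e^{-n_0\kappa^2/8}$, by (A4). The goals are independent of $J_{h,j}$, and (b) holds as soon as one of them reaches its upper $\kappa^2$-quantile. So (b) fails with probability at most $(1-\kappa^2)^{n_0}$. There are at most $3NH\ell$ such events, with total failure probability at most $\delta/2$.

For (d), the function of $(R_h,X_{h+1})$ being regressed is independent of the transition sample at step $h$, and takes values in $[0,1]$. Its conditional mean is $r_h+P_hv$ or $P_hv=(r_h+P_hv)-r_h$, for some $v$ with values in $[0,1]$. Both have norm at most $2B$, so Definition \ref{Dregression} applies. The conditional mean lies in the clipping interval, so clipping cannot increase the error. There are at most $2NH^2\ell n_0$ regressions, which accounts for the other $\delta/2$.

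We assume (a)--(d) from now on. The rest of the proof is deterministic.

\emph{Step 2: a round with nothing new.} In some round, every appended policy $\pi$ satisfies
\begin{equation}\label{Ecovered}
|(d_h^\pi-\Lambda\mu_h)_+|\le\omega\qquad\text{for all }h.
\end{equation}
Otherwise, choose a violating policy from each round. Lemma \ref{Lcount} with $j=\ell+8$ would give $N\le4H(\ell+8)B^2/\alpha^2$, contrary to the choice of $N$. Fix a round in which \eqref{Ecovered} holds.

\emph{Step 3: two bounds on each backward recursion.} Consider one of the recursions in this round. For a goal at step $h$, put $\tilde r_h=f_h$ and $\tilde r_i=0$ for $i<h$. For the candidate, put $h=H$ and $\tilde r_i=r_i$. Let $v_i=\max_af_i(\cdot,a)$, with $f_{h+1}=0$, and let $e_i=f_i-\tilde r_i-P_iv_{i+1}$. Then $|e_i|\le1$, and (d) gives $\int|e_i|\,d\mu_i\le M\kappa=\omega/\Lambda_\ell$.

Since $\rho_i\le\Lambda_\ell\mu_i$, we have $\int|e_i|\,d\rho_i\le\omega$. Since $f_{i+1}\ge0$,
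\[\int P_iv_{i+1}\,d\rho_i\ge\int f_{i+1}\,d\tilde\rho_{i+1}\ge\int f_{i+1}\,d\rho_{i+1}.\]
Starting from $v_1(x_1)\ge\int f_1\,d\rho_1$, we obtain
\begin{equation}\label{Elower}
v_1(x_1)\ge\sum_{i\le h}\int\tilde r_i\,d\rho_i-H\omega.
\end{equation}
The greedy policy $\pi$ satisfies $v_1(x_1)=\sum_{i\le h}\int(\tilde r_i+e_i)\,dd_i^\pi$. If $\pi$ was appended, then \eqref{Ecovered} and $\Lambda\le\Lambda_\ell$ give $\int|e_i|\,dd_i^\pi\le2\omega$. In that case,
\begin{equation}\label{Eupper}
v_1(x_1)\le\sum_{i\le h}\int\tilde r_i\,dd_i^\pi+2H\omega.
\end{equation}

\emph{Step 4: all goals have small truncated value.} By (a), $\Sigma_h\preceq\hat\Sigma_h+\lambda_j$. So for every $u$,
\[\int k_{h,j}(u,\cdot)^2\,d\mu_h\le\lambda_jk_{h,j}(u,u)\le\lambda_j.\]
By \eqref{Ecovered} and \eqref{Eupper}, the highest score for the pair $(h,j)$ is at most $\Lambda\lambda_j+\omega+2H\omega$. Apply \eqref{Elower} to each goal, and use $\Lambda\lambda_j=\alpha^{j+7}$ and $4H\alpha\le1$. This gives
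\begin{equation}\label{EJ}
J_{h,j}^*\le\Lambda\lambda_j+4H\omega\le2\alpha^{j+7}.
\end{equation}

\emph{Step 5: truncation removes little mass.} We claim that
\begin{equation}\label{Eclaim}
|(\tilde\rho_h-\Lambda_j\mu_h)_+|\le\alpha^j\qquad(1\le h\le H,\ 0\le j\le\ell).
\end{equation}
This is clear for $j=0$. It holds for $h=1$ because $\Lambda_j\ge K$. We assume it for $(h,j-1)$ and prove it for $(h+1,j)$.

Put $\sigma=(\rho_h-\Lambda_{j-1}\mu_h)_+$, so that $|\sigma|\le\alpha^{j-1}$ and $\sigma\le\rho_h\le\Lambda_\ell M\bar\mu_h$. By (b) and \eqref{EJ},
\[\int J_{h,j}\,d\sigma\le\alpha^{j-1}J^*_{h,j}+\Lambda_\ell M\kappa^2\le2\alpha^{2j+6}+\omega^2\le4\alpha^{2j+6}.\]
The Cauchy--Schwarz inequality and $\sigma\le\rho_h$ now give
\begin{equation}\label{Eembedding}
\lambda_j\langle m_\sigma,(\hat\Sigma_h+\lambda_j)^{-1}m_\sigma\rangle_{\mathcal H}=\iint k_{h,j}\,d\sigma\,d\sigma\le|\sigma|\Big(\int J_{h,j}\,d\sigma\Big)^{1/2}\le2\alpha^{2j+2}.
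\end{equation}
Let $E$ be a Hahn positive set of $\rho_hP_h-2\Lambda_{j-1}\mu_hP_h$, and put $g=P_h\mathbf 1_E$. Then $0\le g\le1$, and closure gives $\|g\|_{\mathcal H}\le2B$. By \eqref{Emu}, \eqref{Eaction} and $\Lambda_j=2K\Lambda_{j-1}$,
\begin{align*}
|(\tilde\rho_{h+1}-\Lambda_j\mu_{h+1})_+|
&\le\int g\,d\rho_h-2\Lambda_{j-1}\int g\,d\mu_h\\
&\le\int g\,d\sigma-\Lambda_0\int g^2\,d\mu_h\\
&\le\langle g,m_\sigma\rangle_{\mathcal H}-\Lambda_0\langle g,(\hat\Sigma_h+\lambda_j)g\rangle_{\mathcal H}+2\Lambda_0\lambda_j\|g\|_{\mathcal H}^2\\
&\le\frac{\langle m_\sigma,(\hat\Sigma_h+\lambda_j)^{-1}m_\sigma\rangle_{\mathcal H}}{4\Lambda_0}+8B^2\Lambda_0\lambda_j.
\end{align*}
The second line uses $\rho_h\le\Lambda_{j-1}\mu_h+\sigma$ and $g^2\le g$. The third uses (a), and the fourth completes the square. Recall that $\Lambda_0\lambda_j=\alpha^{j+2}$. The first term is at most $\alpha^j/2$ by \eqref{Eembedding}, and the second is at most $\alpha^j/2$ because $4B\alpha\le1$. This proves \eqref{Eclaim}.

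\emph{Step 6: conclusion.} By \eqref{Eclaim} with $j=\ell$, each truncation removes mass at most $\alpha^\ell$. So $|d_h^{\pi^*}-\rho_h|\le H\alpha^\ell$. Since $r_h\le1/H$, it follows that $\sum_h\int r_h\,d\rho_h\ge V^*-H\alpha^\ell$. By \eqref{Elower} and \eqref{Eupper}, this round's candidate has value at least $V^*-H\alpha^\ell-3H\omega$. By (c), the returned policy loses at most a further $2\kappa\le2\omega$. Its suboptimality is therefore at most $H\alpha^\ell+5H\omega\le2H\alpha^\ell\le\varepsilon$.

The number of episodes is $N((2H+1)n_0+Hn_1)$. From the definitions,
\[N\le(2BHK)^{c\ell}\varepsilon^{-2/\ell},\qquad1/\kappa\le(2BHK)^{c\ell}\varepsilon^{-1-15/\ell}.\]
Since $q\ge2$, the stated bound follows. The algorithm performs polynomially many regressions and matrix inversions, and each policy it plays needs $K$ function evaluations per step. Its running time is therefore polynomial in the stated bound.
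\end{proof}
\end{document}
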